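# On the approximability of overlapping community detection in labeled and non-labeled graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of Galbrun, Gionis and Tatti of finding $k$ edge-disjoint communities of maximum total density in an $n$-vertex graph. They proved an approximation ratio of about $0.387$ when the candidate communities can be listed in polynomial time, and asked for guarantees for non-labeled graphs and for general label predicates.

For non-labeled graphs we give a randomized polynomial-time algorithm with ratio $\Omega(\log k/\sqrt k)$. Assuming the Small-Set Expansion Hypothesis and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, this dependence on $k$ is optimal up to an absolute constant. For labeled graphs we obtain ratio $1-1/\mathrm e$ for listed candidates, $\Omega(n^{-2/3})$ for the conjunctive predicate, and $\Omega(1/n)$ for the majority predicate. Unless $\mathbf P=\mathbf{NP}$, neither the constant $1-1/\mathrm e$ nor the two exponents can be improved.

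## 1 Introduction

A member of a social network usually belongs to several communities, and a community is easier to interpret when its members share recognizable attributes. Galbrun et al (2014) captured both points in one optimization problem. One selects $k$ vertex sets, each described by a set of labels, and assigns every edge to at most one of them. The aim is to maximize the sum of the $k$ densities.

Their approximation result comes from the generalized maximum-coverage algorithm of Cohen and Katzir (2008). It gives ratio $\frac{\mathrm e-1}{2\mathrm e-1}-\epsilon\approx0.387$, provided that the predicate defines only polynomially many vertex sets. This excludes non-labeled graphs, and it excludes their conjunctive, majority and disjunctive predicates when label sets have unbounded size. They left guarantees for these cases as open problems. We know of no later solution. Even the **NP**-hardness of the labeled problem is stated as a conjecture by Kumpulainen and Tatti (2022).

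Our contributions are the following.

- For non-labeled graphs we give a randomized algorithm with ratio $\Omega(\log k/\sqrt k)$, running in time polynomial in both $n$ and $k$ (Theorem 1). For comparison, returning a densest subgraph guarantees $1/k$.
- We prove that this ratio is optimal up to an absolute constant for every large fixed $k$, assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathbf{NP}\not\subseteq\mathbf{BPP}$ (Theorem 2).
- For listed candidates we raise $0.387$ to $1-1/\mathrm e\approx0.632$, which is optimal unless $\mathbf P=\mathbf{NP}$ (Theorem 3). This part follows from classical results once the objective is rewritten.
- We give ratio $\Omega(n^{-2/3})$ for conjunctions and disjunctions, and $\Omega(1/n)$ for majority, in time polynomial in the graph size and the number of labels. For conjunctions and majority the exponents are optimal unless $\mathbf P=\mathbf{NP}$, already for $k=1$ (Theorems 4 and 5). This proves the conjecture mentioned above.

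The main difficulty is Theorem 1. A greedy algorithm must repeatedly find a dense set whose edges are not already used by smaller communities, and the right size of that set is unknown. We relax this step to a semidefinite program. We then isolate a single scale of the vector solution at only a constant loss, and sample vertices with correlated probabilities.

Sections 2 and 3 fix the notation and the problems. Section 4 contains the algorithms, Section 5 discusses related work, and Section 6 concludes. The hardness proofs are in the appendices.

## 2 Notation

Let $G=(V,E,\ell)$ be a simple graph with $n$ vertices and $m$ edges, where $\ell(v)\subseteq L$ is the set of labels of $v$. We write $E(U)$ for the edges with both ends in $U$. A *community* is a pair $H=(U,F)$ with $F\subseteq E(U)$. Its *density* is $d(H)=|F|/|U|$, or $0$ if $U=\emptyset$. Galbrun et al use twice this quantity, which changes no ratio.

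A predicate $p$ maps a label set $S\subseteq L$ to a vertex set $p(S)$. We call the sets $p(S)$ *feasible*. The three predicates of interest select the following vertices $v$:

- *Disjunctive:* those with $S\cap\ell(v)\ne\emptyset$.
- *Majority:* those with $|S\cap\ell(v)|>|S|/2$.
- *Conjunctive:* those with $S\subseteq\ell(v)$.

We write $y(F)=\sum_{e\in F}y_e$ and $z_+=\max\{z,0\}$. An algorithm has *ratio* $\alpha\le1$ if it returns a solution of value at least $\alpha$ times the optimum. A randomized algorithm must do so with probability at least $2/3$. As is customary, we treat real arithmetic and Gaussian sampling as exact.

## 3 Problem definition

Both problems are due to Galbrun et al (2014).

**Problem 1 (CoDeL)** Given $G$, a predicate $p$ and a budget $k$, find label sets $S_1,\dots,S_k$ and communities $H_i=(p(S_i),F_i)$ with pairwise disjoint $F_i$ that maximize $\sum_i d(H_i)$.

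**Problem 2 (CoDe)** Solve the same problem in a non-labeled graph, where every vertex set is feasible.

Let $\mathrm{OPT}$ denote the optimum. A solution may use fewer than $k$ communities, since $F_i$ may be empty. Given a family $\mathcal U$ of vertex sets, define the *price* of an edge by
$$y_e=\max\{1/|U| : U\in\mathcal U,\ e\in E(U)\},$$
with $y_e=0$ if no set contains $e$.

**Observation 1** *The best total density attainable with the sets of $\mathcal U$ is $y(E)$. Adding a set $U$ increases it by*
$$\operatorname{gain}(U)=\sum_{e\in E(U)}\bigl(1/|U|-y_e\bigr)_+ .$$

*Proof* An edge assigned to $U$ contributes $1/|U|$, so it should go to a smallest set containing it. □

The next lemma says that a poor solution leaves a dense set of cheap edges.

**Lemma 1** *Let $K>0$ satisfy $Ky(E)<\mathrm{OPT}$, and put $E_s=\{e: y_e\le 1/(Ks)\}$. For some $s\ge2$ there is a set of $s$ vertices that spans at least $s(\mathrm{OPT}-Ky(E))/k$ edges of $E_s$.*

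*Proof* Let $(U_i,F_i)$ be the optimal communities. Since the $F_i$ are disjoint,
$$\sum_i\sum_{e\in F_i}\bigl(1/|U_i|-Ky_e\bigr)\ge\mathrm{OPT}-Ky(E).$$
Take the index $i$ with the largest inner sum and let $s=|U_i|$. Edges outside $E_s$ give negative terms, and every other term is at most $1/s$. □

## 4 Algorithms

We begin with non-labeled graphs and then turn to label predicates.

### 4.1 Non-labeled graphs

**Theorem 1** CoDe *has a randomized algorithm with ratio $\Omega(\log k/\sqrt k)$ that runs in time polynomial in $n$ and $k$.*

**Theorem 2** *Assume SSEH and $\mathbf{NP}\not\subseteq\mathbf{BPP}$. There is an absolute constant $C_0$ such that, for every sufficiently large fixed $k$, no randomized polynomial-time algorithm for* CoDe *has ratio $C_0\ln k/\sqrt k$.*

Theorem 2 is proved in Appendix A. Until the proof of Theorem 1, we assume that $k$ exceeds a sufficiently large absolute constant $k_0$. We also fix a guess $\theta\ge1/6$ with $3k\theta\le\mathrm{OPT}$, and set
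$$\lambda=\tfrac18\ln k,\qquad K=\sqrt k/\lambda,\qquad Y=\theta\lambda\sqrt k .$$
We will show that, as long as $y(E)\le Y$, we can sample a set with expected gain $\Omega(Y/k)$.

**The relaxation.** For $2\le s\le n$, consider the following semidefinite program over vectors $x_v$:
$$
\begin{aligned}
\text{maximize }\ &\sum_{uv\in E_s}\langle x_u,x_v\rangle\\
\text{subject to }\ &\sum_v\|x_v\|^2=1,\\
&0\le\langle x_u,x_v\rangle\le\|x_u\|^2&&\text{for all }u,v,\\
&\sum_v\langle x_u,x_v\rangle\le s\|x_u\|^2&&\text{for all }u.
\end{aligned}\tag{1}
$$
Since $Ky(E)\le KY=k\theta$, Lemma 1 gives an $s$-vertex set spanning at least $2\theta s$ edges of $E_s$. Give its vertices a common vector of length $s^{-1/2}$ and give the other vertices the zero vector. This is feasible and has value at least $2\theta$. By trying every $s$ and solving (1) approximately, we find some $s\ge 2$ and a feasible solution of value at least $\theta$. Fix them.

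Discard the vertices with $x_v=0$. Put $\bar x_v=x_v/\|x_v\|$ and $r_{uv}=\langle\bar x_u,\bar x_v\rangle\in[0,1]$.

**Lemma 2** *For each $u$, at most $s\lambda^2$ vertices $w$ have $r_{uw}\ge1/\lambda$.*

*Proof* The second constraint gives $r_{uw}\le\|x_w\|/\|x_u\|$. So such a vertex has $\|x_w\|\ge\|x_u\|/\lambda$, and hence $\langle x_u,x_w\rangle\ge\|x_u\|^2/\lambda^2$. Now apply the third constraint. □

**Correlated sampling.** Given numbers $q_v\in[0,k^{-1/3}]$, draw a standard Gaussian vector $\xi$ and let
$$Z_v=q_v\exp\bigl(\sqrt\lambda\,\langle\xi,\bar x_v\rangle-\lambda/2\bigr).$$
Given $\xi$, put each $v$ into $U$ independently with probability $\min\{1,Z_v\}$.

**Lemma 3** *For distinct $u,v$ with $q_uq_v>0$,*
$$\Pr[u,v\in U]\ge\tfrac12q_uq_v\mathrm e^{\lambda r_{uv}},\qquad \mathbb E\bigl[|U|\bigm| u,v\in U\bigr]\le2s\lambda^2+16\sum_wq_w .$$

*Proof* For any $u,v,w$, not necessarily distinct, the Gaussian moment generating function gives
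$$\mathbb E Z_uZ_v=q_uq_v\mathrm e^{\lambda r_{uv}},\qquad \mathbb E Z_uZ_vZ_w=q_uq_vq_w\mathrm e^{\lambda(r_{uv}+r_{uw}+r_{vw})}.$$
For $a,b\ge0$ we have $\min\{1,a\}\min\{1,b\}\ge ab(1-a-b)$. Therefore
$$\Pr[u,v\in U]\ge q_uq_v\mathrm e^{\lambda r_{uv}}\bigl(1-2k^{-1/3}\mathrm e^{2\lambda}\bigr).$$
Since $\mathrm e^{2\lambda}=k^{1/4}$, the first claim follows.

By Lemma 2, at most $2s\lambda^2$ vertices $w$ have $\max\{r_{uw},r_{vw}\}\ge1/\lambda$, and they include $u$ and $v$. Every other $w$ satisfies
$$\Pr[w\in U\mid u,v\in U]\le\frac{\mathbb E Z_uZ_vZ_w}{\Pr[u,v\in U]}\le2\mathrm e^2q_w\le16q_w.\qquad□$$

**Choosing a scale.** The *level* of $v$ is the integer $i\ge0$ with $2^{-i-1}<\|x_v\|\le2^{-i}$. Let $W_i$ be the set of vertices of level at most $i$. We use a smoothed version of its size,
$$n_i=\sum_v\min\bigl\{1,(2^{i+1}\|x_v\|)^3\bigr\}.$$
It satisfies
$$|W_i|\le n_i\le n_{i+1}\le8n_i,\qquad\sum_{i\ge0}4^{-i}n_i\le14.\tag{2}$$
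For the last bound, put $t_i=2^{i+1}\|x_v\|$. Vertex $v$ contributes $4\|x_v\|^2\sum_i\min\{t_i^{-2},t_i\}$, and the sum is at most $4/3+2$.

Let $\Delta=\lceil\log_2\lambda\rceil$. Give an edge $uv\in E_s$ with $\|x_u\|\ge\|x_v\|>0$ the *type* $(i,j,h)$, where
$$j=\operatorname{level}(v),\qquad i=\max\{\operatorname{level}(u),\,j-\Delta\},\qquad h=\lfloor\lambda r_{uv}\rfloor .$$
Then $u\in W_i\subseteq W_j$ and $v\in W_j$. Moreover,
$$n_i\le n_j\le8\lambda^3n_i,\qquad\langle x_u,x_v\rangle\le2^{-i-j}(h+1)/\lambda.\tag{3}$$
The last inequality is immediate if $i=\operatorname{level}(u)$. Otherwise $\langle x_u,x_v\rangle\le\|x_v\|^2\le4^{-j}=2^{-i-j}2^{-\Delta}$.

A *class* $C$ is the set of all edges of one type $(i,j,h)$. Put
$$b_C=\frac{|C|}{\sqrt{n_in_j}},\qquad Y_C=\frac{1600\,(h+1)^4b_C^2\,k}{Y}.$$

**Lemma 4** *Some class has $b_C\ge\theta/\lambda^2$ and $y(C)\le Y_C$.*

*Proof* Let $a_i=2^{-i}\sqrt{n_i}$, so that $\sum_i a_i^2\le14$. The vector solution has value at least $\theta$, so (3) gives
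$$\theta\lambda\le\sum_Ca_ia_j(h+1)b_C .$$
We have $\sum_{0\le j-i\le\Delta}a_ia_j\le14(\Delta+1)$ and $\sum_{0\le h\le\lambda}(h+1)\le4\lambda^2$. So the classes with $b_C<\theta/\lambda^2$ contribute at most $56(\Delta+1)\theta\le\theta\lambda/2$.

Let $\sum'$ range over the remaining classes. By the Cauchy–Schwarz inequality,
$$\frac{\theta^2\lambda^2}{4}\le\Bigl(\sum_{i,j,h}\frac{a_i^2a_j^2}{(h+1)^2}\Bigr){\sum}'(h+1)^4b_C^2\le392\,{\sum}'(h+1)^4b_C^2 .$$
Since $\theta^2\lambda^2k=Y^2$, we get $\sum'Y_C\ge Y\ge\sum'y(C)$, which proves the claim. □

**Lemma 5** *From such a class we can sample, in polynomial time, a set $U$ with $\mathbb E\operatorname{gain}(U)\ge cY/k$. Here $c\in(0,1]$ is an absolute constant.*

*Proof* Let $C$ have type $(i,j,h)$. Define the target size $\sigma=|C|/(4Y_C)$, and let
$$\Gamma=\frac{|C|\,\sigma}{n_in_j}=\frac{b_C^2}{4Y_C}=\frac{Y}{6400\,(h+1)^4k}.\tag{4}$$

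*Case 1: $\sigma\ge4s\lambda^2$.* Use correlated sampling with $q_v=\sigma/(64n_i)$ on $W_i$, with $q_v=\sigma/(64n_j)$ on $W_j\setminus W_i$, and with $q_v=0$ elsewhere. These values are admissible, because
$$\frac{\sigma}{n_i}=\frac{\Gamma}{b_C}\sqrt{\frac{n_j}{n_i}}\le\frac{\lambda^3}{\sqrt k}\sqrt{8\lambda^3}\le k^{-1/3}.$$
Also $\sum_wq_w\le\sigma/32$. By Lemma 3, each $e\in C$ lies in $E(U)$ with probability at least $2^{-13}\mathrm e^h\sigma^2/(n_in_j)$. Conditioned on this event, $|U|$ has mean at most $\sigma$, so $1/|U|$ has mean at least $1/\sigma$ by Jensen's inequality.

By Markov's inequality, at least half of the edges of $C$ have $y_e\le2Y_C/|C|=1/(2\sigma)$. Counting only these edges,
$$\mathbb E\operatorname{gain}(U)\ge\frac{|C|}{2}\cdot\frac{\mathrm e^h\sigma^2}{2^{13}n_in_j}\cdot\frac1{2\sigma}=2^{-15}\mathrm e^h\,\Gamma .$$
This is $\Omega(Y/k)$ by (4), since $\mathrm e^h/(h+1)^4$ is bounded below by a positive constant.

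*Case 2: $\sigma<4s\lambda^2$.* Let $U$ be a uniformly random subset of $W_j$ of size $t=\min\{|W_j|,\lfloor Ks/2\rfloor\}\ge2$. Every edge of $C\subseteq E_s$ has price at most $1/(2t)$, and it lies in $E(U)$ with probability at least $t^2/(2|W_j|^2)$. Hence
$$\mathbb E\operatorname{gain}(U)\ge\frac{|C|\,t}{4|W_j|^2}.$$
If $t=|W_j|$, this is at least
$$\frac{|C|}{4n_j}=\frac{b_C}{4}\sqrt{\frac{n_i}{n_j}}\ge\frac{\theta}{12\lambda^{7/2}}\ge\frac Yk .$$
Otherwise $t\ge Ks/4\ge K\sigma/(16\lambda^2)$, and by (3) the bound is at least $K\Gamma/(512\lambda^5)$. This is at least $Y/k$ by (4), because $K=\sqrt k/\lambda$ and $h\le\lambda$. □

**The greedy algorithm.** We now put the steps together.

> **Algorithm 1:** Greedy selection with correlated sampling
>
> **Input:** graph $G$, budget $k$, guess $\theta$. **Output:** at most $k$ communities.
>
> 1. Set $\mathcal U\leftarrow\emptyset$, and repeat Steps 2–5 up to $k$ times.
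> 2. Compute the prices. If $y(E)>Y$, go to Step 6.
> 3. Find $s$ and a solution of (1) of value at least $\theta$. If none is found, go to Step 6.
> 4. Choose a class as in Lemma 4.
> 5. Draw polynomially many sets by Lemma 5, and add one of largest gain to $\mathcal U$.
> 6. Assign each covered edge to a smallest set of $\mathcal U$ containing it.

*Proof of Theorem 1* If $k\ge m$, make each edge its own community. This is optimal, since no edge can contribute more than $1/2$. If $k\le k_0$, return a densest subgraph, which can be found in polynomial time (Goldberg, 1984). Its density is at least $\mathrm{OPT}/k_0$.

Otherwise $k/2\le\mathrm{OPT}\le m/2$. Run Algorithm 1 for every $\theta=2^a/6$ with integer $0\le a\le\log_2m$, and keep the best result. One of these guesses satisfies $\mathrm{OPT}/(6k)<\theta\le\mathrm{OPT}/(3k)$. For this guess, Step 3 always succeeds.

A gain is at most $m$, while the expected gain is at least $cY/k\ge c/(6\sqrt m)$. So a sample has gain at least $cY/(2k)$ with inverse-polynomial probability. With polynomially many samples, all rounds achieve this gain with probability at least $2/3$. The final value is then at least $cY/2=\Omega(\mathrm{OPT}\cdot\log k/\sqrt k)$. □

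When $k$ is very large compared with $n$, the following bound is better. The *densest $s$-subgraph* problem asks for $s$ vertices that span as many edges as possible.

**Proposition 1** *An algorithm with ratio $\alpha(n)$ for densest $s$-subgraph gives ratio $\alpha(n)/4$ for* CoDe*. In particular, the algorithm of Bhaskara et al (2010) gives ratio $\Omega(n^{-1/4-\epsilon})$ in polynomial time for every fixed $\epsilon>0$.*

*Proof* Take $K=2$. In each of $k$ rounds, run the given algorithm on $(V,E_s)$ for every $s$, and add the set of largest gain. While $y(E)\le\mathrm{OPT}/4$, Lemma 1 shows that some run finds $s$ vertices spanning at least $\alpha s\,\mathrm{OPT}/(2k)$ edges of $E_s$. Each of these edges gains at least $1/(2s)$, so the round gains at least $\alpha\,\mathrm{OPT}/(4k)$. □

### 4.2 Labeled graphs

The algorithms of this section are deterministic. The hardness claims hold for every fixed $\epsilon>0$ and are proved in Appendix B.

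**Listed candidates.** We start with the setting of the earlier guarantee.

**Theorem 3** *If the feasible sets are given as a list,* CoDeL *has a polynomial-time algorithm with ratio $1-1/\mathrm e$. With $k$ part of the input, ratio $1-1/\mathrm e+\epsilon$ is **NP**-hard, even when each community is described by one label.*

*Proof of the guarantee* By Observation 1 the objective is a facility-location function, and we use the greedy analysis of Cornuéjols et al (1977). Add a set of largest gain $k$ times. The gains of the optimal sets sum to at least $\mathrm{OPT}-y(E)$. So each round multiplies $\mathrm{OPT}-y(E)$ by at most $1-1/k$. □

For the other predicates, we apply Theorem 3 to a short list.

**Conjunctions and disjunctions.** Here the list needs at most one set per edge and one further set.

**Theorem 4** *For the conjunctive and disjunctive predicates,* CoDeL *has an algorithm with ratio $0.42\,n^{-2/3}$ that runs in time polynomial in $n$, $k$ and $|L|$. For the conjunctive predicate, ratio $n^{-2/3+\epsilon}$ is **NP**-hard for every fixed $k\ge1$.*

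*Proof of the guarantee* For each edge $e=uv$ that lies in a feasible set, list a smallest such set $U_e$. For conjunctions it is $p(\ell(u)\cap\ell(v))$. For disjunctions it is found among the label sets of size at most two. Also list the feasible set $U_\top$ that contains all others, namely $p(\emptyset)$ or $p(L)$, respectively. Let $\mathrm{OPT}'$ be the optimum over this list.

The optimal communities with at least $n^{1/3}$ vertices contribute at most $|E(U_\top)|/n^{1/3}\le n^{2/3}\mathrm{OPT}'$ in total. From each other optimal community $(U_i,F_i)$ with $F_i\ne\emptyset$, pick an edge $e_i\in F_i$. Then
$$\frac{|F_i|}{|U_i|}\le\frac{n^{2/3}}{2\,|U_{e_i}|}.$$
The edges $e_i$ are distinct, so $\sum_i1/|U_{e_i}|\le\mathrm{OPT}'$. Hence $\mathrm{OPT}\le\frac32n^{2/3}\mathrm{OPT}'$, and Theorem 3 completes the proof. □

**Majority.** Here single labels suffice.

**Theorem 5** *For the majority predicate,* CoDeL *has an algorithm with ratio $0.31/n$ that runs in time polynomial in $n$, $k$ and $|L|$. Ratio $n^{-1+\epsilon}$ is **NP**-hard for every fixed $k\ge1$.*

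*Proof of the guarantee* List the sets $p(\{z\})$ for $z\in L$. Let $(U,F)$ be a community with $U=p(S)$ and $F\neq\emptyset$. Let $t$ be the largest number of edges of $F$ inside one listed set. We claim that $|F|\le2t|U|$.

Every edge $uv\in F$ satisfies $|S\cap\ell(u)|+|S\cap\ell(v)|>|S|$. So more labels of $S$ lie on both of its ends than on neither. Summing over any nonempty $F'\subseteq F$, we find a label $z$ for which more edges of $F'$ have $z$ on both ends than on neither. Delete the edges of these two kinds. This removes between $1$ and $2t$ edges, and each remaining edge has $z$ on exactly one end.

Start with $F'=F$ and repeat this step until no edge remains. After the first step the graph $(U,F')$ is bipartite. Suppose that a later step deletes $uv$. Any remaining path from $u$ to $v$ has even length, and would have formed an odd cycle with $uv$. So every later step increases the number of connected components. There are thus at most $|U|$ steps, which proves the claim.

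Now replace each optimal community by its best listed set, keeping only its own edges. The new density is at least $t/n\ge|F|/(2n|U|)$. So the list admits a solution of value at least $\mathrm{OPT}/(2n)$, and Theorem 3 applies. □

## 5 Related work

**Several dense subgraphs.** One densest subgraph can be found exactly (Goldberg, 1984; Charikar, 2000). To obtain several, Balalau et al (2015) bound the pairwise overlap. Galbrun et al (2016) and Dondi et al (2021) add a reward for diversity and obtain constant ratios. In those models an edge may count in several subgraphs, so their guarantees do not apply to CoDe.

**Graphs with labels.** The closest work is that of Galbrun et al (2014), whose greedy scheme we retain. Our gain is their residual reward. Kumpulainen and Tatti (2022) prove **NP**-hardness for a single densest subgraph induced by a conjunction or disjunction of *edge* labels.

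**Semidefinite rounding.** Constraints like those of (1) are standard for densest $s$-subgraph and small-set expansion (Feige and Seltser, 1997; Raghavendra et al, 2010). Passing to level sets goes back at least to Charikar (2000). Gaussian rounding gains a logarithmic factor over random choice for binary constraints on large alphabets (Kindler et al, 2016). Ghoshal and Lee (2022) show under SSEH that the best ratio for finding a densest set of $\mu n$ vertices, for constant $\mu$, is $\Theta(\mu\log(1/\mu))$. Their result concerns one set of prescribed linear size. In CoDe the sizes are free, may differ widely and may all be $o(n)$, and the sets compete for edges. Lemmas 4 and 5 address these points.

**Hardness from small-set expansion.** SSEH is due to Raghavendra and Steurer (2010). The distribution in Appendix A is a variant of the reduction of Raghavendra et al (2012), used at inverse-logarithmic correlation as in Ghoshal and Lee (2022). We analyze it in full because we need $k$ disjoint sets at this correlation. Accumulating small dense sets into a larger one is a familiar device for size-constrained densest subgraphs (see Khuller and Saha, 2009).

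## 6 Conclusions and future work

Assuming SSEH and $\mathbf{NP}\not\subseteq\mathbf{BPP}$, the best polynomial-time ratio for CoDe as a function of $k$ is $\Theta(\log k/\sqrt k)$. Assuming only $\mathbf P\ne\mathbf{NP}$, we determined the best constant for listed candidates, and the best exponent of $n$ for conjunctions and for majority.

Several questions remain. We have not optimized the constants in Theorems 1 and 2, and the results are asymptotic in $k$. We do not know whether Theorem 2 holds without SSEH. The disjunctive problem contains CoDe, by giving each vertex a private label, but we have not determined its best exponent. Finally, our hard labeled instances have many isolated vertices, so better ratios may be possible on restricted graph classes.

## A The ratio for non-labeled graphs is optimal under SSEH

Let $G_0$ be a regular, possibly edge-weighted graph on $V_0$. Let $\mu$ be the uniform measure on $V_0$ and $P$ the random-walk operator. Write $P(X,X')$ for the probability that a uniform vertex lies in $X$ and a random neighbor of it lies in $X'$.

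**Hypothesis (SSEH)** *For every $\eta>0$ there is $\delta>0$ such that it is **NP**-hard to distinguish the following cases.*

- *Yes: some $S$ with $\mu(S)=\delta$ has $P(S,S)\ge(1-\eta)\delta$.*
- *No: every $S$ with $\mu(S)=\delta$ has $P(S,S)\le\eta\delta$.*

We may assume that $\delta|V_0|$ is an integer and is at least $2$.

A function $g$ on a finite product probability space $\Omega^R$ has an orthogonal Efron–Stein decomposition $g=\sum_Ig^I$ (O'Donnell, 2014, Chapter 8). For a degree bound $D$, put
$$\operatorname{Inf}_i(g)=\sum_{I\ni i,\ |I|\le D}\|g^I\|_2^2.$$
This is convex in $g$. If $g$ takes values in $[0,1]$, then $\operatorname{Inf}_i(g)\le1$ and $\sum_i\operatorname{Inf}_i(g)\le D$.

A pair $x,x'\in\Omega^R$ is *$\rho$-correlated* if $x$ is random and each $x_i'$ independently equals $x_i$ with probability $\rho$ and is redrawn otherwise.

**Fact 1** *For every finite probability space $\Omega$ and all $\rho,\gamma\in(0,1)$, there are $\tau,D>0$, independent of $R$, with the following property. If $g:\Omega^R\to[0,1]$ has $\operatorname{Inf}_i(g)\le\tau$ for all $i$, then $\rho$-correlated $x,x'$ satisfy*
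$$\mathbb E\,g(x)g(x')\le(\mathbb Eg)^{2/(1+\rho)}+\gamma .$$

This is Theorem 4.4 of Mossel et al (2010), combined with Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11). The latter bounds the noise stability of a Gaussian set of measure $a$ by $a^{2/(1+\rho)}$.

**A distribution on pairs.** Fix a large $k$ and put
$$\rho=1/\lceil\ln k\rceil,\qquad\gamma=1/(4k),\qquad\beta=\gamma^2.$$
Let $\Omega=\{0,1,\dots,k\}$, where $0$ has probability $1-\beta$ and each other value has probability $\beta/k$. Take $\tau$ and $D$ from Fact 1, and set
$$M=\lceil6D/\tau\rceil,\qquad\eta=\min\{1/2,\ \gamma\beta\tau/(4M^2)\}.$$
Take $\delta$ from SSEH and let $R=\lceil1/(\beta\delta)\rceil$, so that $1\le\beta\delta R\le2$. All these numbers depend only on $k$.

For $B\in V_0^{2R}$ and $x\in\Omega^{2R}$, let $[B,x]$ be the multiset $\{(B_i,x_i):x_i\ne0\}$. Draw a pair of multisets as follows.

1. Draw $A\in V_0^R$ uniformly.
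2. For $i\le R$, let $B_i$ and $B_i'$ be independent random neighbors of $A_i$.
3. Let $(x_1,\dots,x_R)$ and $(x_1',\dots,x_R')$ be $\rho$-correlated.
4. For $R<i\le2R$, draw $B_i,B_i'$ from $\mu$ and $x_i,x_i'$ from $\Omega$, all independently.
5. Output $(\omega,\omega')=([B,x],[B',x'])$.

Let $Q$ be the law of this pair and $\pi$ the law of either member. Both can be computed in polynomial time. For a function $f$ on multisets, write $\pi(f)=\mathbb Ef(\omega)$ and $Q(f)=\mathbb Ef(\omega)f(\omega')$.

**Lemma 6** *In the Yes case there are disjoint sets $T_1,\dots,T_k$ of multisets with $\pi(T_j)\le1/k$ and $\sum_jQ(1_{T_j})\ge c_0\rho$, where $c_0=\mathrm e^{-16}/4$.*

*Proof* Call a pair $(v,a)$ *special* if $v\in S$ and $a\ne0$. Let $T_j$ consist of the multisets that contain exactly one special pair, with second entry $j$. These sets are disjoint, and they have equal measure by symmetry.

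For $i\le R$, the Cauchy–Schwarz inequality gives
$$\Pr[B_i,B_i'\in S]=\mathbb E(P1_S)^2\ge P(S,S)^2/\delta\ge\delta/4.$$
Independently, $x_i=x_i'\ne0$ with probability at least $\rho\beta$. Each other coordinate yields a special pair on at least one side with probability at most $2\beta\delta$. Summing over the position $i$ of the unique special pair,
$$\sum_jQ(1_{T_j})\ge R\cdot\frac{\delta}{4}\cdot\rho\beta\,(1-2\beta\delta)^{2R}\ge c_0\rho.\qquad□$$

**Lemma 7** *In the No case, every $[0,1]$-valued $f$ with $\pi(f)\le2/\sqrt k$ has $Q(f)\le12/k$.*

*Proof* Define $f_B(x)=f([B,x])$ on $\Omega^{2R}$, and let
$$g_A(x_1,\dots,x_R)=\mathbb E[f_B(x)\mid A,x_1,\dots,x_R].$$
Then $Q(f)=\mathbb E_A\mathbb E\,g_A(x)g_A(x')$ for $\rho$-correlated $x,x'\in\Omega^R$. Let $\nu(A)=\mathbb E_xg_A(x)$. Its mean is $\pi(f)$.

*The means are concentrated.* For fixed $x$, the function $\psi_x(A)=g_A(x)$ depends only on the $A_i$ with $x_i\ne0$. So its Efron–Stein component $\psi_x^I$ vanishes unless $x_i\ne0$ for all $i\in I$, an event of probability $\beta^{|I|}$. By Cauchy–Schwarz,
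$$\|\nu^I\|_2^2=\|\mathbb E_x\psi_x^I\|_2^2\le\beta^{|I|}\,\mathbb E_x\|\psi_x^I\|_2^2 .$$
Summing over $I\ne\emptyset$ gives $\operatorname{Var}\nu\le\beta=\gamma^2$.

*The influences are small.* Fix $A_2,\dots,A_R$, and put
$$\varphi(v)=\mathbb E[\operatorname{Inf}_1(f_B)\mid B_1=v,\ A_2,\dots,A_R]\in[0,1].$$
Averaging over $x_{R+1},\dots,x_{2R}$ only deletes Efron–Stein components. Together with convexity, this gives $\operatorname{Inf}_1(g_A)\le(P\varphi)(A_1)$.

Given $A_2,\dots,A_R$, the vertices $B_1,B_{R+1},\dots,B_{2R}$ are uniform, mutually independent, and independent of the other $B_i$. Since $[B,x]$ ignores the order of coordinates, these $R+1$ coordinates have the same expected influence on $f_B$. Therefore $\mathbb E\varphi\le D/(R+1)\le D\delta$.

Let $X=\{\varphi>\tau/2\}$ and $X'=\{P\varphi>\tau\}$. By Markov's inequality, both have measure at most $2D\delta/\tau$. So each splits into at most $M$ pieces of at most $\lfloor\delta|V_0|/2\rfloor$ vertices. Any two pieces lie in a common set of measure $\delta$, and hence $P(X',X)\le M^2\eta\delta$.

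On the other hand, a step from any vertex of $X'$ lands in $X$ with probability at least $\tau/2$. Thus $\mu(X')\le2M^2\eta\delta/\tau$. The same argument applies to each coordinate $i\le R$, so
$$\Pr_A\bigl[\max_i\operatorname{Inf}_i(g_A)>\tau\bigr]\le\frac{2RM^2\eta\delta}{\tau}\le\frac{4M^2\eta}{\beta\tau}\le\gamma .$$

*Conclusion.* Apply Fact 1 to all other $A$. Since $z\mapsto z^{2/(1+\rho)}$ is $2$-Lipschitz on $[0,1]$,
$$Q(f)\le\mathbb E\,\nu^{2/(1+\rho)}+2\gamma\le\pi(f)^{2/(1+\rho)}+4\gamma\le4k^{-1+\rho}+\frac1k\le\frac{4\mathrm e+1}{k}\le\frac{12}k.\qquad□$$

**An unweighted graph.** Every $\pi(\omega)$ is a multiple of $1/N_0$, where $N_0=(k|V_0|/\beta)^{2R}$. Put
$$N=16k^4N_0^2,\qquad m_0=N^2/(2N_0).$$
Build a graph $G$ on $N$ vertices that has $N\pi(\omega)$ copies of each $\omega$. Join each two distinct vertices, copies of $\omega$ and $\omega'$, independently with probability
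$$\frac{Q(\omega,\omega')}{N_0\,\pi(\omega)\pi(\omega')}\le1 .$$

For a vertex set $U$, let $f_U(\omega)$ be the fraction of the copies of $\omega$ that lie in $U$. Then $\pi(f_U)=|U|/N$. The mean of $|E(U)|$ differs from $m_0Q(f_U)$ by at most $N/2$, because loops are absent. By Hoeffding's inequality, $|E(U)|$ deviates from its mean by more than $N^{3/2}$ with probability at most $2\mathrm e^{-4N}$. So with probability $1-o(1)$, all $2^N$ sets satisfy
$$\bigl||E(U)|-m_0Q(f_U)\bigr|\le2N^{3/2}=m_0/k^2.\tag{5}$$
Assume from now on that (5) holds.

Even in the No case, (5) does not exclude very small dense sets. We deal with them by calling the approximation algorithm repeatedly.

*Proof of Theorem 2* Suppose that an algorithm has ratio $C_0\ln k/\sqrt k$, where $C_0=64/c_0$. By repetition, we may assume that it fails with probability $o(1/N)$.

Start with $Z=\emptyset$. While $|Z|<N/\sqrt k$, run the algorithm on $G-Z$. If it returns a community with fewer than $N/\sqrt k$ vertices and density at least $14m_0/(N\sqrt k)$, add the vertices of that community to $Z$. Otherwise answer No. If the loop ends, answer Yes. This takes at most $N$ calls.

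Suppose that we answer Yes. Then $N/\sqrt k\le|Z|\le2N/\sqrt k$. The added sets are disjoint, so $|E(Z)|\ge14m_0/k$. In the No case, Lemma 7 and (5) would give $|E(Z)|\le13m_0/k$. So we are not in the No case.

Now suppose that we are in the Yes case, and let $|Z|<N/\sqrt k$. Let $U_j$ be the set of copies of members of $T_j$ that lie outside $Z$. These sets are disjoint, and $|U_j|\le N/k$. Since $f_{U_j}=1_{T_j}(1-f_Z)$, Lemma 6 gives $\sum_jQ(f_{U_j})\ge c_0\rho-2\pi(f_Z)$. For large $k$, (5) yields
$$\sum_j|E(U_j)|\ge m_0\bigl(c_0\rho-2/\sqrt k-1/k\bigr)\ge\frac{c_0m_0}{4\ln k}.$$
So the optimum on $G-Z$ is at least $c_0km_0/(4N\ln k)$, and the algorithm returns a solution of value at least $16\sqrt k\,m_0/N$.

The graph has at most $2m_0$ edges. Hence the returned communities with at least $N/\sqrt k$ vertices contribute at most $2\sqrt k\,m_0/N$ in total. One of the other communities must then have density at least $14m_0/(N\sqrt k)$, and we do not answer No.

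We have thus decided an **NP**-hard problem in randomized polynomial time with bounded error, a contradiction. □

## B Hardness for labeled graphs

*Proof of the hardness in Theorem 3* Choosing $k$ given sets to cover as many elements as possible is **NP**-hard to approximate with ratio $1-1/\mathrm e+\epsilon$ (Feige, 1998). Take an instance with $N$ elements, and use its sets as labels. For each element create a separate edge, whose two ends carry the sets containing that element. Add isolated vertices with one label each, until every label lies on exactly $2N$ vertices. The value of any $k$ single labels is then the number of elements they cover, divided by $2N$. □

*Proof of the hardness in Theorem 4* We may assume $\epsilon<2/3$. Let $J$ be a graph with $N$ vertices and independence number $\alpha$. It is **NP**-hard to distinguish $\alpha\ge N^{1-\epsilon/2}$ from $\alpha\le N^{\epsilon/2}$ (Zuckerman, 2007). Set $L=V(J)$, and let $G$ consist of the following parts:

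- a clique on $V(J)$, in which $v$ has labels $L\setminus\{v\}$;
- $N$ isolated vertices with labels $L$;
- for each edge $uv$ of $J$, another $N$ isolated vertices with labels $L\setminus\{u,v\}$.

Then $n\le N^3$ for $N\ge2$. Given $S$, suppose that $L\setminus S$ has $t$ elements and spans $r$ edges of $J$. The set $p(S)$ has $t+N(r+1)$ vertices and spans $\binom t2$ edges.

Taking $L\setminus S$ to be a maximum independent set gives density at least $\alpha^2/(8N)$ when $\alpha\ge2$. For arbitrary $S$, Turán's theorem gives
$$t^2\le\alpha(2r+t)\le2\alpha r+(\alpha^2+t^2)/2.$$
So $t^2\le4\alpha^2(r+1)$, and every community has density at most $2\alpha^2/N$.

The optima in the two cases therefore differ by a factor of at least $N^{2-2\epsilon}/(16k)$. For fixed $k$ and large $N$, this exceeds $N^{2-3\epsilon}\ge n^{2/3-\epsilon}$. □

*Proof of the hardness in Theorem 5* We may assume $\epsilon<1$. We reduce from exact cover (Karp, 1972), with nonempty sets $A_1,\dots,A_q$. An exact cover exists if and only if the equations
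$$\sum_{i:\,a\in A_i}w_i-w_0=0\qquad\text{(one for each element }a)$$
have a nonzero $0$–$1$ solution.

We first make all coefficients $\pm1$. Introduce a twin $w_i'$ for each variable $w_i$, including $w_0$. Add the equation $\sum_i(w_i-w_i')=0$. For each $i$, also add this equation with the sign of its $i$-th term reversed. Together, the new equations say exactly that $w=w'$. In each original equation, replace a term $\pm w_i$ by $\pm(w_i+w_i')$, and add $w_i-w_i'$ for each variable that was absent. We obtain an equivalent system of $T$ equations in which every variable has coefficient $\pm1$.

Use the variables as labels, and let $M=(8T)^{\lceil1/\epsilon\rceil}$. The graph has a single edge, whose ends carry all labels. For each equation, add $M$ isolated vertices labeled with its positive variables and $M$ labeled with its negative variables. Then $n\le4TM$, so $n^{1-\epsilon}\le M/2$.

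Let $S\ne\emptyset$. If its indicator vector solves the system, every isolated vertex carries exactly half of $S$, and $p(S)$ consists of the two ends of the edge. Otherwise one side of some equation holds a strict majority of $S$, and $|p(S)|>M$. So the optimum is $1/2$ if an exact cover exists, and is less than $1/M$ otherwise. An algorithm with ratio $n^{-1+\epsilon}\ge2/M$ distinguishes these cases. □
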